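\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fr}{\mathbf{e}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Ordinal persistent homology determines local geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In many applications of topological data analysis only the order of the pairwise distances is known, so that the endpoints of the bars are ranks. Bubenik, Hull, Patel and Whittle found experimentally that curvature can still be estimated from such ordinal bar codes. We identify what their short bars encode. Sample $m$ points from a smooth positive density on a compact connected Riemannian manifold of dimension at least two, and fix $0<\beta<1$. We prove that the laws, as $m\to\infty$, of the $m^\beta$ shortest ordinal bars in degree zero determine the dimension and, up to one global scale, the joint distribution of all Taylor coefficients of the metric and the density at a random point. For closed manifolds the converse holds, up to errors smaller than every power of $m$. It follows that these laws determine the Euler characteristic of a closed manifold. They also determine every closed manifold with a generic density, up to scale, among all closed manifolds with densities.
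\end{abstract}

\maketitle

\section{Introduction}

Persistent homology is often applied to measurements that are not distances, but unknown monotone functions of distances. Neural correlations are the standard example~\cite{Giusti}. One then replaces each measurement by its rank and computes the Vietoris--Rips bar code of the matrix of ranks. We call the result the \emph{ordinal bar code}. Its Betti curves have been used to argue that olfactory, neural, climate and financial data have hyperbolic geometry~\cite{Zhou,Caputi}.

Such arguments compare the data with simulations from a few model spaces. They presuppose that ordinal bar codes carry information on curvature which cannot be imitated by a change of dimension or of sampling density. Bubenik, Hull, Patel and Whittle~\cite{BHPW} proved that short \v Cech bars with numerical endpoints detect constant curvature. They also estimated the curvature of uniformly sampled disks from ordinal bar codes, and left this as an experimental finding.

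Here we determine the information in the short ordinal bars. It is the whole local geometry of the manifold and of the density, and all of it is already present in degree zero.

\subsection{Theoretical results: short ordinal bars determine geometry}

A \emph{weighted manifold} $\X=(M,g,f)$ consists of a compact connected domain $M$, with smooth and possibly empty boundary, in a complete connected Riemannian manifold of dimension $d\geq2$, together with a smooth function $f>0$ on $M$ such that $\mu=f\vol_g$ is a probability measure. Distances $\rho$ are measured in the complete manifold. We call $\X$ \emph{closed} if $M$ has no boundary. Ranks do not change if we rescale $g$ and keep $\mu$. So we may assume that $\X$ is \emph{normalized}, meaning that $\int_M f^2\,d\vol=1$.

Sample $m$ points independently from $\mu$. The reduced ordinal bar code in degree $0$ consists of bars $[0,r_i)$, where
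\[
  r_1<r_2<\cdots<r_{m-1}
\]
are the ranks of the edges of the minimal spanning tree among all $\binom m2$ pairs. This list of integers records no lengths, and it does not say which points are joined. For $0<\beta<1$, we call $(r_1,\ldots,r_{\lfloor m^\beta\rfloor})$ the \emph{short bars}.

Now choose a point according to $\mu$ and a uniformly random orthonormal frame at that point. Record all Taylor coefficients of $g$ and $f$ in the resulting normal coordinates. The law of this random sequence is the \emph{local law} of $\X$. It contains the joint distribution of the density, the curvature tensor, and all of their covariant derivatives.

A quantity is \emph{negligible} if it is $O(m^{-N})$ for every $N$.

\begin{theorem}\label{thm:main}
Let $\X$ and $\X'$ be normalized weighted manifolds and let $0<\beta<1$. Consider the following statements.
\begin{enumerate}
\item[(a)] The total variation distance between the laws of their short bars is negligible.
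\item[(b)] They have the same dimension and the same local law.
\item[(c)] The total variation distance between the laws of the graphs formed by their edges of rank at most $r_{\lfloor m^\beta\rfloor}$ is negligible. Here edges are labeled by rank and vertices are unlabeled.
\end{enumerate}
Then \textup{(a)} implies \textup{(b)}, even if \textup{(a)} is assumed only along an infinite set of sample sizes. If $\X$ and $\X'$ are closed, then the three statements are equivalent.
\end{theorem}

The graph in (c) determines the ordinal persistent homology in every degree up to its last rank. So for closed manifolds, in this range and at this precision, the higher degrees distinguish nothing that degree $0$ does not.

Say that two weighted manifolds \emph{have the same short bars} if (a) holds for some $\beta$ along an infinite set of sample sizes. This is the case, in particular, if their ordinal bar codes in degree $0$ have equal laws for infinitely many $m$.

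\begin{corollary}\label{cor:curvature}
Suppose that $\X$ and $\X'$ have the same short bars.
\begin{enumerate}
\item[(a)] If $\X$ has constant curvature, then $\X'$ has constant curvature of the same sign, whatever the two densities are.
\item[(b)] If both are closed, then they have the same Euler characteristic.
\item[(c)] If they are the uniformly weighted unit disks in the model surfaces of constant curvatures $K,K'\in[-2,2]$, as in~\cite{BHPW}, then $K=K'$.
\end{enumerate}
\end{corollary}

Usually the local law determines the manifold itself. Call two weighted manifolds \emph{similar} if, after normalization, there is a measure preserving isometry between them. Call a closed $\X$ \emph{recoverable} if every closed weighted manifold with the same short bars is similar to $\X$.

\begin{theorem}\label{thm:recover}
Let $M$ be a closed connected manifold of dimension at least two.
\begin{enumerate}
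\item[(a)] For every metric $g$, the densities $f$ for which $(M,g,f)$ is recoverable contain an open dense set in the $C^\infty$ topology.
\item[(b)] The metrics for which $M$ with the uniform measure is recoverable contain an open dense set in the $C^\infty$ topology.
\item[(c)] If two closed real analytic weighted manifolds have the same short bars and one of them is simply connected, then they are similar.
\end{enumerate}
\end{theorem}

Some restriction is necessary. By Theorem~\ref{thm:main}, any two uniformly weighted flat tori of the same dimension have the same short bars in the above sense.

\subsection{A method for the inverse problem: one bar code as both clock and signal}

Call an edge \emph{merging} if it belongs to the minimal spanning tree, and \emph{closing} otherwise. Almost all of the shortest edges are isolated, hence merging, and their number serves as a clock. Closing edges are rare. By prescribing when they occur, we force the sample to contain one small cluster of a chosen shape (Section~\ref{sec:recognize}).

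The clock is noisy, and in low dimensions its noise is larger than the effect of curvature on the cluster. We remove the noise algebraically, without estimating its distribution. The cluster consists of \emph{markers} and of groups of \emph{probes}, and the markers screen the probes from the rest of the sample. Given all other points, the probes are then independent, and each is confined to a small region cut out by spheres around the markers. So the probabilities of our events are joint moments of the volumes of these regions.

The radii of the spheres depend on the clock and are unknown, but many regions share the same radii. We construct a system of regions whose volumes determine the radii, the positions of the markers, and the Taylor coefficients up to any given order (Section~\ref{sec:cells}). A polynomial in the volumes then isolates any desired moment of the local law (Section~\ref{sec:local}). The converse is proved in Section~\ref{sec:converse}, and the global consequences in Section~\ref{sec:global}.

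\subsection{Expected impact and limitations}

The results show that inference of curvature from ordinal persistent homology is an identifiable problem, even when the dimension, the density and the monotone distortion are all unknown. They concern the laws of bar codes. We do not prove that the average persistence landscapes used in~\cite{BHPW} suffice. The events in the proof are very rare, so the proof does not give a practical estimator. We also leave open whether the exact laws of the full ordinal bar codes determine every closed weighted manifold up to scale.

\subsection{Related work}

Ordinal persistent homology was introduced as clique topology in~\cite{Giusti}, and it was analyzed for rank one matrices in~\cite{Curto}. Laws of numerical bar codes of samples were studied in~\cite{Blumberg,Chazal,Gomez}. In particular, G\'omez and M\'emoli recover the curvature of a model surface from the numerical diagrams of its four point subsets. Percus and Martin found the Euler characteristic of a surface in a correction term for nearest neighbor distances~\cite{Percus}. In the negative direction, the thermodynamic limits of Betti numbers see a density $f$ only through the distribution of its values~\cite{Vishwanath}.

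Reconstruction theorems are known for data that retain the incidence between points and distances. These include distance matrices~\cite{Gromov}, diagrams of labeled subsets~\cite{Solomon}, labeled distance comparisons~\cite{Kleindessner,AriasCastro}, and supercritical geometric graphs~\cite{Dubin}. We know of no earlier reconstruction theorem for ordinal bar codes.

Section~\ref{sec:recognize} is in the spirit of the recovery of a configuration from unlabeled distances by Boutin and Kemper~\cite{Boutin}. The estimates in Section~\ref{sec:sparse} are of a standard kind~\cite{Penrose}. The passage from local invariants to an isometry in Section~\ref{sec:global} is Cartan's method of classifying manifolds~\cite{Olver}.

\section{Background}

In this section we fix notation and collect the facts on spanning trees and random graphs that we need. We write $B(y,s)$ for a Euclidean ball, $B(s)=B(0,s)$, and $\omega_d$ for the volume of $B(1)\subset\R^d$.

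\subsection{Merging and closing edges}

Order the pairs of a finite multiset in a metric space by length, breaking ties arbitrarily. An edge is \emph{merging} if its endpoints are not connected by earlier edges, and \emph{closing} otherwise. The sorted lengths of each kind do not depend on how ties are broken, and they are continuous functions of the distances.

Spheres have volume zero, so a sample almost surely has no ties. Let $t_1<t_2<\cdots$ be the lengths of its merging edges. Then
\begin{equation}\label{eq:count}
  r_i-i=\#\{\text{closing edges shorter than }t_i\}.
\end{equation}

\subsection{Sparse geometric graphs}\label{sec:sparse}

Let $\X$ be normalized, of dimension $d$. Given $0<\gamma<1$, define $E$, $\eps$ and $\eta$ by
\begin{equation}\label{eq:scales}
  E=m^\gamma=\tfrac12\omega_d m^2\eps^d,\qquad \eta=E/m\asymp m\eps^d .
\end{equation}
Let $G$ be the graph of the edges of length at most $101\eps$ in the sample. Its \emph{weight} is $\sum(|C|-\frac52)$, summed over the components $C$ with at least three vertices. The sample is \emph{$L$-regular} if the weight is at most $L$ and, for all $s\leq101$, the number of merging edges of length at most $\eps s$ is within $2E^{3/5}$ of $Es^d$. In an $L$-regular sample,
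\begin{equation}\label{eq:clock}
  t_i=\eps\bigl(s+O(E^{-2/5})\bigr)\quad\text{if } i=Es^d+O(1),
\end{equation}
uniformly for $s\leq100$ bounded away from $0$.

\begin{lemma}\label{lem:sparse}
\begin{enumerate}
\item[(a)] For fixed $v$, the probability that $G$ has a component with at least $v$ vertices is $O(m\eta^{v-1})$.
\item[(b)] Uniformly for $s\leq101$, the number of edges of length at most $\eps s$ has mean $Es^d(1+O(\eps+1/m))$. It is within $E^{3/5}$ of its mean outside an event of negligible probability.
\item[(c)] If $\gamma\leq 1/(4d)$, then for fixed $L$ the sample is $L$-regular with probability $1-O(\eta^L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A given tree on $v$ vertices is contained in $G$ with probability $O(\eps^{d(v-1)})$. So the expected number of connected sets of $v$ vertices is $O(m\eta^{v-1})=O(E\eta^{v-2})$. This gives (a).

By the normalization, two random points are within distance $t$ with probability $\omega_dt^d(1+O(t))$. This gives the mean in (b). Expand the central moment of order $2p$ as a sum over $2p$-tuples of pairs. A term vanishes if one of its pairs is disjoint from all the others. Otherwise its pairs form a graph with at most $p$ components. Bounding the term by means of a spanning forest, each component with $v$ vertices contributes $O(E\eta^{v-2})=O(E)$ to the sum. So the moment is $O(E^p)$, and Markov's inequality finishes (b).

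For (c), note that $E\leq\eta^{-1/2}$. Hence $G$ contains disjoint connected sets of given sizes $v_1,\ldots,v_c\geq3$ with probability $O(\eta^{\sum(v_i-5/2)})$. If the weight exceeds $L$, then $G$ contains such sets with $L<\sum(v_i-\frac52)\leq L+1$, and there are finitely many possibilities for their sizes. If the weight is at most $L$, then $G$ has boundedly many closing edges. Since $E(\eps+1/m)\to0$, it remains to apply (b) at the $O(E)$ values of $s$ for which $Es^d$ is an integer and at $s=101$, and to use monotonicity.
\end{proof}

\subsection{The cluster expansion}

The following result is used only in Section~\ref{sec:converse}.

\begin{theorem}[{\cite[Theorem 1]{Ueltschi}}]\label{thm:cluster}
Let $\Lambda$ be a finite complex measure and let $\chi(x,y)$ be a symmetric measurable function with values in $\{0,-1\}$. Suppose that $a\geq0$ satisfies $\int e^a\,d|\Lambda|<\infty$ and $\int|\chi(x,y)|e^{a(y)}\,d|\Lambda|(y)\leq a(x)$ for all $x$. Then
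\[
 \sum_{n\geq0}\frac1{n!}\int\prod_{i<j}\bigl(1+\chi(x_i,x_j)\bigr)\,d\Lambda^n
 =\exp\sum_{n\geq1}\int\phi_n\,d\Lambda^n,
 \qquad \phi_n=\frac1{n!}\sum_H\prod_{ij\in H}\chi(x_i,x_j),
\]
where $H$ runs over the connected graphs on $\{1,\ldots,n\}$. Moreover $\sum_n\int|\phi_n|\,d|\Lambda|^n\leq\int e^a\,d|\Lambda|$.
\end{theorem}

\section{Recognizing a configuration from its closing edges}\label{sec:recognize}

In this section we show that a configuration with suitable multiplicities is determined by the lengths of its closing edges. As a first application we recover the dimension.

\subsection{Configurations with multiplicities}

Let $Y=\{y_1,\ldots,y_q\}$ and $P$ be disjoint finite subsets of $B(12)\subset\R^d$. We call their points \emph{sites} and \emph{markers}. For $k=(k_1,\ldots,k_q)$, let $Z_k$ be the multiset with $k_i$ copies of $y_i$ and one copy of each marker. Put $|k|=\sum k_i$, and let $\nu_k(s)$ be the number of closing edges of $Z_k$ shorter than $s$.

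Fix $L_0\geq1$. Call $k$ \emph{steep} if
\[
  k_q\geq C_0\quad\text{and}\quad k_i\geq C_0(k_{i+1}+\cdots+k_q)^2\quad\text{for }i<q,
\]
where $C_0$ is a sufficiently large constant depending only on $q$, $|P|$ and $L_0$. Points are in \emph{general position} if no $d+1$ of them lie in a hyperplane.

\begin{lemma}\label{lem:decode}
Let $k$ be steep. Let $W$ be a finite multiset in $\R^{d'}$, partitioned into blocks $C$ of size at least three, with equal elements in the same block and $\sum(|C|-\frac52)\leq|k|+L_0$. Suppose that for each $\ell<100$, the multisets $W$ and $Z_k$ have equally many closing edges of length $\ell$.
\begin{enumerate}
\item[(a)] Then $W$ contains an isometric copy of $Y$.
\item[(b)] If $d'=d$ and more than $2d|P|$ of the sites are in general position, then after an isometry of $\R^d$ the part of $W$ in $B(80)$ equals $Z_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
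Let $m_1\geq m_2\geq\cdots$ be the multiplicities in $W$ that are at least three. Put $F(n)=(n-1)(n-2)/2$ and $R=k_2+\cdots+k_q+L_0+3q$. Counting the closing edges of length zero, and using the bound on the blocks, we get
\[
  \sum F(m_i)=\sum F(k_i),\qquad \sum(m_i-\tfrac52)\leq k_1+R.
\]
For $n\geq3$ we have $2F(n)\leq(n+1)(n-\frac52)$. Hence $(k_1-1)(k_1-2)\leq(m_1+1)(k_1+R)$, which gives $m_1\geq k_1-R-4$. Therefore $\sum_{i\geq2}(m_i-\frac52)\leq2R+7$, and $|F(m_1)-F(k_1)|$ is at most an absolute constant times $R^2$. If $m_1\neq k_1$ this difference is at least $k_1-2$, contradicting steepness. So $m_1=k_1$.

Remove this point and repeat. Each step costs $\frac52$ in the second inequality, which the term $3q$ allows for. We find that $W$ has exactly $q$ points $w_1,\ldots,w_q$ of multiplicity at least three, with multiplicities $k_1,\ldots,k_q$. Call the other elements of $W$ \emph{light}. By the bound on the blocks there are at most $6(L_0+3q)$ of them.

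The number of closing edges of $W$ of length $\ell>0$ is
\[
  \sum_{i<j}a_{ij}k_ik_j+\sum_ib_ik_i+c .
\]
Here $a_{ij}$ is $1$ if $|w_i-w_j|=\ell$ and $0$ otherwise, $b_i$ is the number of light elements at distance $\ell$ from $w_i$, and $c$ is the number of light pairs of length $\ell$ minus the number of merging edges of length $\ell$. There is a similar formula for $Z_k$. All coefficients are bounded in terms of $q$, $|P|$ and $L_0$. When the numbers $1$, $k_i$ and $k_ik_j$ $(i<j)$ are sorted, consecutive ratios are at least $C_0$. So for $\ell<100$ the two formulas have the same coefficients. In particular $|w_i-w_j|=|y_i-y_j|$, which proves (a).

For (b) we may assume that $w_i=y_i$. By the equality of the coefficients $b_1$, there are at most $|P|$ light elements in $B(80)$, and they lie within $24$ of $y_1$. Let $U$ be the set consisting of these points and the markers, and let $x\in U$. The bisecting hyperplanes between $x$ and the other points of $U$ number fewer than $2|P|$. So some site $y_i$ lies on none of them. For $\ell=|x-y_i|\leq48$, the two coefficients $b_i$ are the multiplicities of $x$ in $W$ and in $Z_k$. Hence these multiplicities agree.
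\end{proof}

We apply this to samples by compactness.

\begin{lemma}\label{lem:limit}
Consider a sequence of $(|k|+L_0)$-regular samples from a normalized weighted manifold of dimension $d'$, with $m\to\infty$. Suppose that the sorted lengths of their closing edges shorter than $(100+o(1))\eps$, divided by $\eps$, converge to those of $Z_k$. View each component of $G$ with at least three vertices in normal coordinates at one of its points, magnified by $1/\eps$. Along a subsequence these components converge to multisets in $\R^{d'}$. Placed far apart, the limits are the blocks of a multiset $W$ as in Lemma~\ref{lem:decode}.
\end{lemma}

\begin{proof}
The bound on the weight bounds the number of these components, their sizes, and their magnified diameters. The magnified metrics converge to the Euclidean metric. Whether an edge of $G$ is closing depends only on its component, and the sorted closing lengths of a component are continuous.
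\end{proof}

\subsection{The dimension}

\begin{proposition}\label{prop:dimension}
Weighted manifolds with the same short bars have the same dimension.
\end{proposition}

\begin{proof}
Suppose that $\X$ and $\X'$ are normalized, of dimensions $d>d'$. Take $\gamma<\min(\beta,1/(4d))$. The numbers $E$ and $\eta$ are the same for both manifolds. Let $Y$ be the vertex set of a regular $d$-simplex with unit edges, let $P=\emptyset$ and $L_0=1$, and let $k$ be steep. For small $\sigma>0$, let $A$ be the event that
\[
  r_i-i=\nu_k(s)\quad\text{for } i=\lfloor Es^{d'}\rfloor,\quad s\in\{\sigma,\,1-\sigma,\,1+\sigma,\,100\}.
\]

For some $\sigma$ and all large $m$, no $(|k|+1)$-regular sample from $\X'$ lies in $A$. Otherwise we could let $\sigma\to0$ with $m\to\infty$ sufficiently fast. Then \eqref{eq:count}, \eqref{eq:clock} and Lemmas \ref{lem:limit} and~\ref{lem:decode}(a) would give $d+1$ equidistant points in $\R^{d'}$. Fix such a $\sigma$. By Lemma~\ref{lem:sparse}(c), $A$ has probability $O(\eta^{|k|+1})$ for $\X'$.

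For $\X$, the four indices correspond to the lengths $\eps s^{d'/d}$. A given set of $|k|$ sample points approximates a copy of $\eps Z_k$, to within any fixed small multiple of $\eps$, with probability at least $c\,\eps^{d(|k|-1)}$. Given these points, with probability $1-o(1)$ the other points are not adjacent to them in $G$, form no component with three vertices, and satisfy \eqref{eq:clock}. In that case $A$ occurs. These events are disjoint for different sets of $|k|$ points. So $A$ has probability at least $c'\eta^{|k|}$ for $\X$.

The event $A$ depends only on the short bars, and the difference of its two probabilities is not negligible along any infinite set of sample sizes.
\end{proof}

\section{Volumes of cells}\label{sec:cells}

This section is deterministic. We construct finitely many small regions whose volumes determine a polynomial perturbation of the Euclidean metric and measure, although the centers and the radii of the spheres that bound them are unknown.

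\subsection{Cells and their volumes}

A \emph{cell} consists of $d$ affinely independent points $p_1,\ldots,p_d\in\R^d$, its markers, and a point $y$ off their hyperplane, its site. Its \emph{radii} are $c_j=|y-p_j|$. Near $y$, the distances to the markers form a coordinate system.

Consider a finite set of cells and $d+1$ affinely independent \emph{base markers} $o_0,\ldots,o_d$. Let $P_0$ be the set of base markers and markers of cells. To each number $c$ that occurs as a radius we assign a short interval $(c^-,c^+)$ containing $c$, its \emph{window}. All cells having this radius share the same window.

Fix an integer $w\geq0$. A \emph{parameter} $\theta$ consists of the following.
\begin{itemize}
\item A symmetric matrix $h$ of polynomials of degree at most $w$, with $h(x)(x-o_0)=0$.
\item A polynomial $\varphi$ of degree at most $w$.
\item New positions $\tilde p$ for the points $p\in P_0$. They must be \emph{adapted}: $\tilde o_0=o_0$, $\tilde o_1=o_1$, and each $\tilde o_i$ lies in the affine span of $o_0,\ldots,o_i$.
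\item New endpoints $\tilde c^\pm$ for the windows.
\end{itemize}
The condition on $h$ is the Gauss lemma for normal coordinates at $o_0$. The condition on the markers removes rotations and scaling. Let $\theta_0$ be the parameter with $h=0$, $\varphi=0$ and the original positions and endpoints.

For $\theta$ near $\theta_0$, let $\rho_h$ be the distance of the metric $I+h$ on $B(50)$. The \emph{volume} of the cell with site $y$ is
\[
 v_y(\theta)=\int_{R_y(\theta)}e^{\varphi}\,dx,\qquad
 R_y(\theta)=\{x\text{ near }y:\ \tilde c_j^-<\rho_h(\tilde p_j,x)<\tilde c_j^+\text{ for all }j\}.
\]
In distance coordinates this is the integral of a smooth function over a box. So it is smooth in $\theta$ when the windows are short.

In this section we prove the following.

\begin{proposition}\label{prop:design}
There are a finite set of cells, with set of sites $Y\subset B(3)$, a choice of base markers, and a finite set $P\subset B(12)\setminus Y$ containing $P_0$, with the following properties.
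\begin{enumerate}
\item[(a)] Distinct cells have distinct sites, and more than $2d|P|$ sites are in general position. All radii exceed $7$. A distance between two points of $Y\cup P$ is a radius only if they are the site and a marker of one cell.
\item[(b)] Each point of the closure of $B(12)$ is within $1/10$ of two points of $P$. Certain pairs in $P$, the \emph{control pairs}, form an infinitesimally rigid framework on $P$. The length of each control pair exceeds $1$ and differs from that of every other pair in $Y\cup P$.
\item[(c)] For suitable windows, which may be taken arbitrarily short, the map $\theta\mapsto(\log v_y(\theta))_{y\in Y}$ is an immersion at $\theta_0$.
\end{enumerate}
\end{proposition}

\subsection{The linearized equation of a thin cell}

Give the window of $c$ the center $c+\alpha(c)$ and the length $\delta e^{\psi(c)}/(c+\alpha(c))$. Then $\delta^{-d}v_y$ extends smoothly to $\delta=0$, with value
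\begin{equation}\label{eq:thin}
  \exp\Bigl(\varphi(\tilde y)+\sum_j\psi(c_j)\Bigr)\Big/\,\bigl|\det\bigl(\nabla\tfrac12\rho_h(\tilde p_j,\cdot)^2\bigr)_j(\tilde y)\bigr| ,
\end{equation}
where $\tilde y$ is the point near $y$ with $\rho_h(\tilde p_j,\tilde y)=c_j+\alpha(c_j)$ for all $j$.

We differentiate the logarithm of \eqref{eq:thin} at the Euclidean parameter. From now on $h,\varphi,\alpha,\psi$ denote the components of a tangent vector, and $u(p)$ denotes the velocity of the marker $p$. The first variation of $\frac12\rho_h(\tilde p,x)^2$ is
\[
 \zeta_p(x)=\frac12\int_0^1h\bigl(p+t(x-p)\bigr)(x-p,x-p)\,dt-\langle x-p,u(p)\rangle .
\]
Put $\xi_p(x)=\zeta_p(x)-|x-p|\,\alpha(|x-p|)$. The velocity $\dot y$ of the site satisfies $\langle y-p_j,\dot y\rangle=-\xi_{p_j}(y)$.

Let $z$ be the distance from $y$ to the hyperplane of the markers. Write the projection of $y$ to this hyperplane as $\sum\lambda_jp_j$ with $\sum\lambda_j=1$. Let $A$ and $Z$ be the matrices with rows $y-p_j$ and $\nabla\zeta_{p_j}(y)$. As a function of $y$, $|\det A|$ is proportional to $z$, and $z\nabla z=\sum\lambda_j(y-p_j)$. So the derivative vanishes if and only if
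\begin{equation}\label{eq:cell}
  \varphi(y)+\sum_j\psi(c_j)+\frac1{z^2}\sum_j\lambda_j\xi_{p_j}(y)-\tr(A^{-1}Z)=0 .
\end{equation}
Note that $A^{-1}=O(1/z)$ as $y$ approaches the hyperplane. For every constant $b$ there is the \emph{trivial solution}
\[
  h=0,\quad u=0,\quad\alpha=0,\quad\psi=b,\quad\varphi=-db .
\]

\subsection{All cells at once}

Let $\Omega=\{9\leq|p|\leq11\}$, and choose base markers in $\Omega$. Let $\cC$ be the family of all cells with markers in $\Omega$, site in $B(3)$, and radii in $[8,12]$. We regard \eqref{eq:cell}, for all cells in $\cC$, as a linear system. Its unknowns are $h$, $\varphi$, arbitrary functions $\alpha,\psi$ on $[8,12]$, and an arbitrary map $u\colon\Omega\to\R^d$ that is tangent to the adapted positions at the base markers.

\begin{lemma}\label{lem:core}
There is a finite set of \emph{core markers} in $\Omega$, including the base markers, with the following properties. Call $h$, $\varphi$, $\alpha(10)$, $\psi(10)$ and the values of $u$ at the core markers the \emph{core unknowns}.
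\begin{enumerate}
\item[(a)] For each $c\in[8,12]$ there are two cells in $\cC$, with core markers and radii $c,10,\ldots,10$, whose equations determine $\alpha(c)$ and $\psi(c)$ from the core unknowns.
\item[(b)] For each $p\in\Omega$ there are $d$ cells in $\cC$, with first marker $p$ and all other markers in the core, whose equations determine $u(p)$ from $\alpha$, $\psi$ and the core unknowns.
\item[(c)] In every solution for $\cC$, the functions $\alpha$, $\psi$ and $u$ are smooth.
\end{enumerate}
\end{lemma}

\begin{proof}
In \eqref{eq:cell}, the coefficients of $\psi(c_1)$ and $\alpha(c_1)$ are $1$ and $-c_1\lambda_1/z^2$. Take $y=(10-c)e_1$, $p_1=10e_1$ and $p_j=y+10e_j$ for $j\geq2$. Now rotate $p_2$ slightly about $y$ in the $e_1e_2$-plane. The Gram matrix of the vectors $y-p_j$ sends $(\lambda_j)$ to $(z^2,\ldots,z^2)$. So, with $a=\langle y-p_1,y-p_2\rangle$,
\begin{equation}\label{eq:tilt}
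  \frac{\lambda_1}{z^2}=\frac{100-a}{100c^2-a^2}.
\end{equation}
This is strictly monotone in $a$ near $0$. Two values of $a$ give the cells in (a). The same markers work for all nearby $c$, with sites depending smoothly on $c$. By compactness, finitely many markers suffice.

For (b), choose $y_1,\ldots,y_d\in B(1)$ so that the vectors $y_i-p$ are linearly independent. For each $i$, let $p_1=p$, choose $p_2\in\Omega$ with $y_i$ between $p_1$ and $p_2$, and complete these to $d$ affinely independent points of $\Omega$. Let $y$ tend to $y_i$ from outside their hyperplane. Then $z^2$ times the coefficient vector of $u(p)$ in \eqref{eq:cell} tends to $-\lambda_1(y_i-p)$, with $0<\lambda_1<1$. So we obtain $d$ cells whose coefficient vectors are independent. The same sites and the same other markers work for all nearby $p$, and we use compactness again.

Locally, these constructions give smooth formulas first for $\alpha$ and $\psi$, and then for $u$. This proves (c).
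\end{proof}

\begin{lemma}\label{lem:continuum}
Every solution for $\cC$ is trivial.
\end{lemma}

\begin{proof}
Let $p,p'\in\Omega$, and let $y\in B(1)$ lie on the segment between them. Put $a=|y-p|$, $a'=|y-p'|$ and $e=(p'-p)/(a+a')$. Complete $p,p'$ to $d$ affinely independent markers, multiply \eqref{eq:cell} by $z^2$, and let the site tend to $y$. We get $a'\xi_p(y)+a\xi_{p'}(y)=0$, that is,
\begin{equation}\label{eq:line}
  \frac12\int_{[p,p']}h(e,e)\,ds+\langle u(p')-u(p),e\rangle=\alpha(a)+\alpha(a').
\end{equation}

Sliding $y$ along the segment shows that $\alpha$ has the same derivative at $a$ and at $a'$. On a line through the origin we can arrange $a'=10$ and any $a\in(8,12)$. So $\alpha$ is affine, say with slope $\alpha_1$. Sliding $p'$ along the line now gives
\[
  \tfrac12h(p')(e,e)+\langle Du(p')e,e\rangle=\alpha_1 .
\]
For each interior point $p'$ of $\Omega$ this holds for an open set of unit vectors $e$. Hence
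\begin{equation}\label{eq:killing}
  h+Du+Du^{T}=2\alpha_1I
\end{equation}
on the interior of $\Omega$, which is connected since $d\geq2$. It follows that
$2\partial_i\partial_ju_l=\partial_lh_{ij}-\partial_ih_{jl}-\partial_jh_{il}$. So $u$ is a polynomial, and \eqref{eq:killing} holds on $\R^d$.

Take $o_0$ as the origin for a moment, and let $u_n$ be the homogeneous part of $u$ of degree $n\geq2$. Since $h(x)x=0$,
\[
  0=(Du_n+Du_n^T)x=(n-1)u_n+\nabla\langle u_n,x\rangle .
\]
Pairing with $x$ gives $2n\langle u_n,x\rangle=0$, and then $u_n=0$. So $u$ is affine and $h$ is constant, which forces $h=0$.

Thus $Du-\alpha_1I$ is skew. From $u(o_0)=u(o_1)=0$ we get $\alpha_1=0$. The conditions at the other base markers say that the skew matrix $Du$ preserves a complete flag. So $u=0$. Now \eqref{eq:line} gives $\alpha=0$, and \eqref{eq:cell} becomes $\varphi(y)+\sum\psi(c_j)=0$. Moving one marker, with $y\in B(1)$ fixed, shows that $\psi$ is constant on $(9-|y|,11+|y|)$. So $\psi$ is a constant $b$, and $\varphi=-db$.
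\end{proof}

\subsection{A finite family}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
\emph{Step 1: thin cells.} Fix $c\in(8,12)$ and three cells as in \eqref{eq:tilt} with distinct values of $\lambda_1/z^2$. Add their markers to the core. We will use them in Step 2.

The unknowns of a finite family $\cD\subset\cC$ are the core unknowns and those that appear in its equations. Call $\cD$ \emph{complete} if it contains the cells of Lemma~\ref{lem:core}(a) for each of its radii other than $10$, and those of Lemma~\ref{lem:core}(b) for each of its markers outside the core. Every finite family lies in a complete one: first add the cells in (b), and then those in (a). Finite unions of complete families are complete.

A solution for a complete family is determined by its core unknowns. So for complete families $\cD\subset\cD'$, restriction of solutions is injective. Choose a complete $\cD$ whose space of solutions has the least possible dimension. Then restriction from every complete $\cD'\supset\cD$ is bijective. Hence each solution for $\cD$ extends to $\cC$, and is trivial by Lemma~\ref{lem:continuum}.

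This remains true if we enlarge $\cD$ to another complete family. By adding cells with core markers and sites in $B(1)$, we obtain as many sites in general position as we wish, without adding any markers.

\emph{Step 2: removing the trivial solutions.} In each of the three cells fixed above, let the first radius $c$ vary, keeping the markers and the other radii. The projection of the site is a nonconstant affine function of $c^2$. So $z_i(c)^2$, for $i=1,2,3$, is a quadratic polynomial in $c^2$ with two distinct real roots. The logarithmic derivative of $z_i$ is $c\lambda_1/z_i^2$, so no two of these quadratics are proportional.

It follows that the functions $b_i(c)=c/z_i(c)$ are linearly independent. Indeed, squaring a linear relation would show that the product of two of the quadratics is the square of a rational function. Since the $b_i$ are analytic, we can choose $c_*$, not a radius of $\cD$, at which their Wronskian is nonzero. Add the three cells with first radius $c_*$.

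Use thin windows, with parameter $\delta$, for the radii of $\cD$, and a window $(c_*^-,c_*^+)$ centered at $c_*$ and independent of $\delta$. For the three new cells, $\delta^{1-d}v_y$ extends smoothly to $\delta=0$. At the Euclidean parameter its value is a constant times the integral of $b_i$ over the window.

Consider a tangent vector that is annihilated at $\delta=0$ by the logarithms of all the rescaled volumes. By Step 1 it consists of a trivial solution, with constant $b$, and of velocities $\dot c^\pm$ for the endpoints $c_*^\pm$. Each new cell has only $d-1$ thin windows, so its equation is
\[
  -b\int_{c_*^-}^{c_*^+}b_i(c)\,dc+\dot c^+b_i(c_*^+)-\dot c^-b_i(c_*^-)=0,\qquad i=1,2,3.
\]
By Taylor's formula, the determinant of this system is asymptotic to a nonzero constant times $(c_*^+-c_*^-)^4$ times the Wronskian. So the vector is zero if the window of $c_*$ is short enough. Immersion is an open condition, so (c) holds for every such window and all sufficiently small $\delta>0$.

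\emph{Step 3: avoiding coincidences.} Step 2 used only that the solutions for $\cD$ are trivial and that the Wronskian is nonzero. Before choosing the windows, perturb the markers and the distinct radii independently, and let the sites follow. The conditions on $h$ and $u$ move continuously with the base markers. The trivial solutions persist, and the dimension of a kernel cannot increase under a small perturbation. So both facts remain true, as does general position.

For a generic perturbation, no distance between two markers is a radius. Nor is the distance from a site to a marker outside its cell, since that marker can be moved without moving the site. In particular, distinct cells have distinct sites. Distances between sites are less than $6$, so they are not radii.

\emph{Step 4: auxiliary markers.} Add generic points of $B(12)$ to $P_0$, forming $P$, so that the first assertion of (b) holds for the new points alone. The number of new points can be fixed in advance in terms of $d$, so we may assume that Step 1 supplied more than $2d|P|$ sites in general position. By genericity, each distance involving a new point differs from all other distances in $Y\cup P$. So (a) holds.

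Let the control pairs be the pairs in $P$ of length greater than $1$ that contain a new point. Choose $d+2$ new points at mutual distances greater than $2$. They are in general position, so the complete framework on them is infinitesimally rigid. Every other marker forms control pairs with at least $d+1$ of them. This proves (b).
\end{proof}

\section{From short bars to the local law}\label{sec:local}

In this section we prove that (a) implies (b) in Theorem~\ref{thm:main}. By Proposition~\ref{prop:dimension}, the two manifolds have the same dimension $d$. Fix $\gamma<\min(\beta,1/(4d))$. The scales \eqref{eq:scales} are then the same for both. Put
\[
  \kappa=E^{-1/4},
\]
and note that $\eps$ and $E^{-2/5}$ are $o(\kappa)$. Fix $w$, and take $Y$ and $P$ from Proposition~\ref{prop:design}. We call the distances between distinct points of $Y\cup P$ the \emph{model lengths}, and we index multiplicities by sites.

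\subsection{The events}

Consider points $\mathbf p=(x_p)_{p\in P}$ in $M$ that are close to a small similar copy of $P$. There are a unique scale $t$ and orthonormal frame $\fr=\fr(\mathbf p)$ at $x_{o_0}$ such that in the chart
\begin{equation}\label{eq:chart}
  x\longmapsto\exp_{x_{o_0}}\Bigl(t\sum_i(x-o_0)_i\,\fr_i\Bigr)
\end{equation}
the points $x_p$ are near $P$ and adapted. Call $\mathbf p$ \emph{well placed} if $|t/\eps-1|\leq\sigma_0/100$ and, in this chart, each $x_p$ is within $\sigma_0$ of $p$.

Here $\sigma_0<1/100$ is a constant, depending only on the cells and on $P$, so small that the following hold. Distinct numbers among $0$ and the model lengths differ by more than $10\sigma_0$. The distance coordinates of each cell are valid on $B(y,2\sigma_0)$. Finally, if the control lengths of a well placed $\mathbf p$, divided by $\eps$, are within $O(\kappa)$ of their model values, then
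\begin{equation}\label{eq:rigid}
  t/\eps=1+O(\kappa),\quad\text{and each $x_p$ is within $O(\kappa)$ of $p$ in the chart.}
\end{equation}
The last requirement can be met because the control framework is infinitesimally rigid and the metric in the chart, divided by $t^2$, is Euclidean up to $O(\eps^2)$.

Let $0<\sigma\leq\sigma_0$. Call a choice of windows \emph{$\sigma$-short} if they have length less than $\sigma$ and $R_y(\theta_0)\subset B(y,\sigma/4)$ for all $y$. To each model length $\ell$ assign the interval
\[
 J_\ell=\begin{cases}
  (\ell^-,\ell^+)&\text{if $\ell$ is a radius,}\\
  (\ell-\kappa,\ell+\kappa)&\text{if $\ell$ is the length of a control pair,}\\
  (\ell-\sigma,\ell+\sigma)&\text{otherwise.}
 \end{cases}
\]
The \emph{checkpoints} are $\sigma$, $100$, and the endpoints of these intervals. For a vector $k$ of multiplicities, put $i(s)=\lfloor Es^d\rfloor+|k|+|P|-1$ and define
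\[
  A_k=\{\,r_{i(s)}-i(s)=\nu_k(s)\text{ for every checkpoint }s\,\}.
\]
For large $m$ this event depends only on the short bars. Its definition is the same for both manifolds.

\subsection{Probabilities are moments of volumes}

Let $m_0=m-|k|-|P|$. Consider $\mathbf p\in M^P$ together with a \emph{background} $\Xi\in M^{m_0}$. Let $\tau_1<\tau_2<\cdots$ be the lengths of those merging edges of $\mathbf p\cup\Xi$ that meet $\Xi$, and put $\tau(s)=\tau_{\lfloor Es^d\rfloor}$. Let $\cG$ be the set of $(\mathbf p,\Xi)$ with the following properties.
\begin{enumerate}
\item[(G1)] $\mathbf p$ is well placed, and no point of $\Xi$ is within $50\eps$ of $\mathbf p$.
\item[(G2)] For all $s\leq101$, the number of $i$ with $\tau_i\leq\eps s$ is within $3E^{3/5}$ of $Es^d$.
\item[(G3)] No closing edge of $\mathbf p\cup\Xi$ that meets $\Xi$ is shorter than $\tau(100)$.
\item[(G4)] Each control pair, of model length $\ell$, has length between $\tau(\ell-\kappa)$ and $\tau(\ell+\kappa)$.
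\end{enumerate}
On $\cG$ we have $\tau(s)=\eps(s+O(E^{-2/5}))$ at the checkpoints, and so \eqref{eq:rigid} holds.

For the cell with site $y$, markers $p_j$ and radii $c_j$, let $R_y$ be the set of points $x$ in the image of $B(y,\sigma_0)$ under \eqref{eq:chart} such that
\[
  \tau(c_j^-)<\rho(x_{p_j},x)<\tau(c_j^+)\quad\text{for all }j.
\]
In the chart, $M$ is uniformly close on bounded sets to $\R^d$ or to a half-space, and it contains the markers. So it contains $B(4)$, and $R_y\subset M$ for large $m$. Put $V_y=\mu(R_y)$ and
\[
  I_k=\int_{\cG}\ \prod_{y\in Y}V_y^{k_y}\ d\mu^{P}(\mathbf p)\,d\mu^{m_0}(\Xi).
\]
It is essential that $\cG$ and the $V_y$ depend on $k$ only through $|k|$.

\begin{proposition}\label{prop:factor}
Let $k$ be steep with respect to $L_0$. For all sufficiently small $\sigma$ and all $\sigma$-short windows, as $m\to\infty$,
\[
  \Prob(A_k)=\frac{m!}{m_0!\,\prod_yk_y!}\,I_k+O(\eta^{|k|+L_0}).
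\]
\end{proposition}

\begin{proof}
A \emph{splitting} of a sample is a partition into labeled markers $\mathbf p$, a background $\Xi$, and $k_y$ \emph{probes} in the image of each ball $B(y,\sigma_0)$, such that (G1) holds. The markers and the probes form the \emph{cluster}.

\emph{Step 1: regular samples in $A_k$ have splittings.} We claim this for $(|k|+L_0)$-regular samples, when $\sigma$ is small and $m$ is large. Otherwise take counterexamples with $\sigma\to0$ and with $m\to\infty$ sufficiently fast. By \eqref{eq:count} and \eqref{eq:clock}, they satisfy the hypothesis of Lemma~\ref{lem:limit}. By Lemma~\ref{lem:decode}(b), a part of one magnified component converges to $Z_k$, and all other sample points stay at distance at least $(68-o(1))\eps$ from this part. So the counterexamples eventually have splittings, a contradiction.

\emph{Step 2: the markers screen the probes.} Consider any sample with a splitting. By Proposition~\ref{prop:design}(b), both the cluster and $\mathbf p$ are connected by edges shorter than $\eps/2$. All edges within the cluster are shorter than $25\eps$.

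Let $x\in\Xi$ be within $102\eps$ of a probe. In the chart, $x$ lies outside $B(30)$. Two markers lie within $1/5$ of $12x/|x|$, while the probes lie in $B(4)$. So these two markers are closer to $x$ than any probe is. By (G1), the longer of the two edges from $x$ to these markers is closing, and so is every edge from $x$ to a probe.

Consequently, up to length $102\eps$, deleting the probes changes neither the merging edges that meet $\Xi$ nor the first closing edge that meets $\Xi$. The only other merging edges in this range are the $|k|+|P|-1$ inside the cluster. Hence regularity implies (G2). Moreover, (G2) implies that $t_{i(s)}=\eps(s+O(E^{-2/5}))$ at all checkpoints, and that
\begin{equation}\label{eq:threshold}
  t_{i(s)}=\tau(s)\quad\text{at all checkpoints }s>\tfrac34 .
\end{equation}

\emph{Step 3: the meaning of $A_k$.} Suppose that a splitting satisfies (G2). We claim that $A_k$ holds if and only if (G3) and (G4) hold and every probe lies in its region $R_y$.

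The cluster has $\nu_k(100)$ closing edges. So by Step 2, the condition at the checkpoint $100$ is equivalent to (G3). Assume that it holds. Then the other conditions count only edges of the cluster.

Let $\ell$ be a radius or a control length. By the choice of $\sigma_0$, the edges of the cluster of smaller model length precede both thresholds \eqref{eq:threshold} of $J_\ell$, and those of greater model length follow both. The edges of model length $\ell$ are all closing. So the two conditions at the endpoints of $J_\ell$ say exactly that all edges of model length $\ell$ lie between the two thresholds. For the control lengths this is (G4). For the radii, by Proposition~\ref{prop:design}(a), it says that each probe lies in its region.

These conditions imply the remaining ones. Indeed, by \eqref{eq:rigid} and the shortness of the windows, $R_y$ lies in $B(y,\sigma/3)$ in the chart. So every length in the cluster, divided by $\eps$, is within $3\sigma/4$ of the corresponding length in $Z_k$. At each remaining checkpoint, the cluster and $Z_k$ therefore have the same graph of shorter edges. This proves the claim.

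\emph{Step 4: counting.} Call a splitting \emph{good} if $(\mathbf p,\Xi)\in\cG$ and every probe lies in its region. A sample with a good splitting lies in $A_k$, and a regular sample in $A_k$ has a good splitting.

A good splitting is unique. The cluster is the only component at scale $25\eps$ that contains a cycle. The groups of probes are recognized by their sizes, as components at scale $4\sigma_0\eps$. The markers are then recognized by their model distances to the sites, which span $\R^d$ affinely.

There are $m!/(m_0!\prod k_y!)$ ways to assign the roles to the indices of the sample. Each is a good splitting with probability $I_k$. Lemma~\ref{lem:sparse}(c) completes the proof.
\end{proof}

We need the measure of $\cG$ only to leading order. Let $d\fr$ be the measure on the orthonormal frame bundle of $M$ given by $\vol$ on the base and the uniform probability on each fiber. Put $n_0=d|P|-d(d+1)/2$.

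\begin{lemma}\label{lem:mass}
There is $c_0>0$, depending only on $P$ and its control pairs, such that for every continuous function $F$ on the frame bundle,
\[
  \int_{\cG}F(\fr(\mathbf p))\,d\mu^P\,d\mu^{m_0}
  =c_0\,\eps^{d(|P|-1)}\kappa^{n_0}\Bigl(\int Ff^{|P|}\,d\fr+o(1)\Bigr).
\]
\end{lemma}

\begin{proof}
We may assume that $F\geq0$. Fix a well placed $\mathbf p$. By Lemma~\ref{lem:sparse}, with probability $1-o(1)$ uniformly in $\mathbf p$, the background has no point within $101\eps$ of $\mathbf p$, has no component with three vertices at that scale, and satisfies (G2). Then (G1)--(G3) hold. Under (G2), condition (G4) lies between the two conditions that all control lengths, divided by $\eps$, are within $\kappa(1\pm o(1))$ of their model values.

It remains to integrate over the $\mathbf p$ satisfying such a condition. The positions of $x_{o_0}$ within $30\eps$ of the boundary contribute a fraction $O(\eps)$. For the others, use normal coordinates at $x_{o_0}$ magnified by $1/\eps$. Distances are Euclidean up to $O(\eps^2)=o(\kappa)$, and each remaining point has density $\eps^df(x_{o_0})(1+o(1))$.

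The orthogonal group acts freely near the model configuration. So Lebesgue measure is the product of Haar measure and a smooth positive measure on the space of shapes, which has dimension $n_0$. By infinitesimal rigidity, the set of admissible shapes, magnified by $1/\kappa$, converges to a bounded polytope with nonempty interior. The formula follows.
\end{proof}

\subsection{Eliminating the clock}

In the normal coordinates of a frame $\fr$ at a point $x$, write the Lebesgue density of $\mu$ as $f(x)e^{\Phi}$, so that $\Phi(0)=0$. Let $\Theta(\fr)$ be a product of Taylor coefficients of positive degree of $g$ and $\Phi$, whose degrees add up to $w$. For $w=0$ this means $\Theta=1$.

\begin{lemma}\label{lem:polynomial}
Let $D$ be an integer with $\kappa^{D+1}=O(\eps^{w+1})$. Suppose that the windows satisfy Proposition~\ref{prop:design}(c). Then there is a homogeneous polynomial $Q$ of degree $D$, independent of the manifold and of $m$, such that uniformly on $\cG$,
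\[
  Q\bigl((V_y)_{y\in Y}\bigr)=V_{y_1}^D\,\eps^w\bigl(\Theta(\fr(\mathbf p))+o(1)\bigr).
\]
Moreover, $V_y=\eps^df(x_{o_0})\,v_y(\theta_0)(1+o(1))$.
\end{lemma}

\begin{proof}
Given $(\mathbf p,\Xi)\in\cG$, define a parameter $\theta$ using the chart \eqref{eq:chart}. Let $I+h$ and $\varphi$ be the Taylor polynomials of degree $w$ at $o_0$ of the metric $t^{-2}g$ and of $\Phi$. The Gauss lemma gives $h(x)(x-o_0)=0$. Let the new positions be those of the points $x_p$, and let $\tilde c^\pm=\tau(c^\pm)/t$. By (G2) and \eqref{eq:rigid}, $\theta=\theta_0+O(\kappa)$.

The omitted Taylor terms change distances and the logarithm of the density by $O(\eps^{w+1})$. So $R_y$ lies between two regions obtained from $R_y(\theta)$ by moving the endpoints of the windows by $O(\eps^{w+1})$. Hence
\begin{equation}\label{eq:volumes}
  V_y=t^df(x_{o_0})\,v_y(\theta)\bigl(1+O(\eps^{w+1})\bigr).
\end{equation}
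This gives the last assertion. Also, the monomial $\Theta$ evaluated on the coefficients of $(h,\varphi)$ is
\[
  \Theta(\theta)=t^w\,\Theta(\fr(\mathbf p)).
\]

Adding a constant to $\varphi$ multiplies all $v_y$ by the same factor. So by Proposition~\ref{prop:design}(c), the map $\theta\mapsto(v_y/v_{y_1})_y$ is an immersion at $\theta_0$ on the parameters with $\varphi(o_0)=0$. It has a smooth local left inverse. Thus there is a smooth function $H$, defined near the image of $\theta_0$, with
\[
  \Theta(\theta)=H\bigl((v_y(\theta)/v_{y_1}(\theta))_y\bigr).
\]
This identity is exact, whatever the positions of the markers and the endpoints of the windows are.

Let $H_D$ be the Taylor polynomial of $H$ of degree $D$ at the image of $\theta_0$. By \eqref{eq:volumes},
\[
  H_D\bigl((V_y/V_{y_1})_y\bigr)=t^w\Theta(\fr(\mathbf p))+O(\eps^{w+1}+\kappa^{D+1}).
\]
Take $Q(V)=V_{y_1}^DH_D((V_y/V_{y_1})_y)$.
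\end{proof}

\begin{proof}[Proof that \textup{(a)} implies \textup{(b)} in Theorem~\ref{thm:main}]
Fix $\Theta$, and hence $w$, $Y$ and $P$. We make the remaining choices in the following order.
\begin{enumerate}
\item Choose $D$ as in Lemma~\ref{lem:polynomial}, and $L_0$ with $\eta^{L_0}=o(\eps^{d|P|+w}\kappa^{n_0})$. This is possible since $\eps$, $\eta$ and $\kappa$ are constant multiples of negative powers of $m$.
\item Choose $k$ so that $k+n$ is steep for every $n\in\N^Y$ with $|n|=D$. Put $K=|k|+D$. By increasing $k_{y_1}$, we can make $K$ any sufficiently large integer.
\item Choose $\sigma$ so that Proposition~\ref{prop:factor} applies to both manifolds and to these finitely many vectors $k+n$.
\item Choose $\sigma$-short windows satisfying Proposition~\ref{prop:design}(c). Let $Q(V)=\sum_{|n|=D}q_nV^n$ be given by Lemma~\ref{lem:polynomial}.
\end{enumerate}

All the vectors $k+n$ have sum $K$, so they share the same $\cG$. By Lemmas \ref{lem:mass} and~\ref{lem:polynomial},
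\begin{equation}\label{eq:moment}
  \sum_nq_nI_{k+n}=\int_{\cG}Q(V)\prod_yV_y^{k_y}
  =c_1\,\eps^{d(K+|P|-1)+w}\kappa^{n_0}\Bigl(\int f^{K+|P|}\,\Theta\,d\fr+o(1)\Bigr),
\end{equation}
where $c_1>0$ is the same for both manifolds.

Along the given sample sizes, the two probabilities of $A_{k+n}$ differ by a negligible amount. By Proposition~\ref{prop:factor}, the two values of $I_{k+n}$ therefore differ by
\[
  O(m^{-K-|P|}\eta^{K+L_0})=O(\eps^{dK}\eta^{L_0}).
\]
By the choice of $L_0$, this is of smaller order than the factor in front of the parenthesis in \eqref{eq:moment}. We conclude that $\int f^a\Theta\,d\fr$ is the same for $\X$ and $\X'$ for all sufficiently large integers $a$.

Both densities take values in a compact subinterval of $(0,\infty)$. On this interval the large powers span a dense subspace of the continuous functions. So the equality holds for all $a\geq0$. Thus $f$ and the Taylor coefficients of $g$ and $\Phi$ have the same joint moments at a random frame of either manifold. Each of these variables is bounded, so their joint laws agree. Finally, they determine the Taylor coefficients of $f$, since $f\sqrt{\det g}=f(x)e^\Phi$ in normal coordinates.
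\end{proof}

\section{From the local law to short bars}\label{sec:converse}

In this section we finish the proof of Theorem~\ref{thm:main}. Clearly (c) implies (a).

\begin{proof}[Proof that \textup{(b)} implies \textup{(c)} for closed manifolds]
Fix $N$, and use the scales \eqref{eq:scales} with $\beta<\gamma<1$. Let $\Gamma$ be the graph on the sample whose edges are those of length at most $\eps$. By Lemma~\ref{lem:sparse}(a) and (b), with probability $1-O(m^{-N})$ it has at least $E/2$ edges and components of bounded size. It then has more than $m^\beta$ merging edges.

Divide $(0,\eps]$ into $m^{N+4}$ equal intervals, and label each edge of $\Gamma$ by the interval containing its length. With probability $1-O(m^{-N})$ all labels are distinct. So it suffices to compare the laws of the isomorphism type of the labeled graph $\Gamma$. We may use a Poisson sample of mean size $m$, since conditioning on $m$ vertices multiplies the total variation distance by $O(\sqrt m)$.

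Take a variable $z_T$ for each type $T$ of connected labeled graph, including the single vertex. The law of $\Gamma$ is encoded by the generating function $F$ of its numbers of components of each type. This is an element of norm $1$ in the Banach algebra $\mathcal B$ of power series in the $z_T$ with absolutely summable coefficients. The norm of a difference of two such elements is twice the total variation distance.

Let $\Lambda_m$ be the measure $\sum_{v\geq1}(m^v/v!)\,\mu^v$, restricted to tuples that are connected at scale $\eps$. For two tuples $C,C'$, let $\chi(C,C')=-1$ if their distance is at most $\eps$, and $0$ otherwise. Decomposing the sample into components gives, for $|z_T|\leq1$,
\[
  F=e^{-m}\sum_{n\geq0}\frac1{n!}\int\prod_iz_{T(C_i)}\prod_{i<j}\bigl(1+\chi(C_i,C_j)\bigr)\,d\Lambda_m^n .
\]

Let $b=\sup_x\mu\{\rho(x,\cdot)\leq\eps\}$ and $m_*=c/b$ for a small constant $c$. By Cayley's formula,
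\[
  \int|\chi(C,C')|\,e^{|C'|}\,d\Lambda_{m_*}(C')\leq|C|\sum_{v\geq1}\frac{v^{v-1}}{v!}(ec)^v\leq|C| ,
\]
and likewise $\int e^{|C|}\,d\Lambda_{m_*}=O(m_*)$. So Theorem~\ref{thm:cluster} applies with $a(C)=|C|$, at intensity $m_*$ and hence at intensity $m$. Group its terms by their total number $v$ of points. We obtain
\[
  F=\exp\Bigl(-m+\sum_{v\geq1}U_v\Bigr),\qquad U_v=m^v\int u_v\,d\mu^v,\qquad \|U_v\|\leq O(m_*)\,(m/m_*)^v .
\]
The identity holds in $\mathcal B$, since it holds whenever all $|z_T|\leq1$. The $\mathcal B$-valued function $u_v$ depends only on the labeled graph of the $v$ points, vanishes unless that graph is connected, and has norm bounded in terms of $v$. Since $m/m_*=O(\eta)$, the terms beyond some fixed $v$ have total norm $O(m^{-N-1})$. The same statements hold for $\X'$.

For fixed $v$, compute $U_v$ in normal coordinates at its first point, with a random frame. By (b), we can couple the random frames of $\X$ and $\X'$ so that all Taylor coefficients agree. On the ball of radius $2v\eps$, the two metrics and the two densities then differ by a negligible amount, uniformly by compactness. The two labeled graphs agree unless some distance is negligibly close to one of the polynomially many division points. This happens on a set of negligible measure. Hence $\|U_v-U_v'\|$ is negligible.

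It follows that
\[
  \|F-F'\|\leq\|F'\|\Bigl(\exp\sum_v\|U_v-U'_v\|-1\Bigr)=O(m^{-N-1}). \qedhere
\]
\end{proof}

\section{Recovering the manifold}\label{sec:global}

In this section we deduce the global statements. Let $\X$ and $\X'$ be normalized and have the same short bars. By Theorem~\ref{thm:main} they have the same dimension and the same local law. The integral of a local invariant $S$ is the expectation of $S/f$. So all such integrals agree, and in particular the volumes agree.

\begin{proof}[Proof of Corollary~\ref{cor:curvature}]
The curvature tensor in a random frame has the same law for both manifolds. It is continuous and the measures have full support, so (a) follows. Part (b) follows from the Chern--Gauss--Bonnet theorem, and is trivial in odd dimensions.

For (c), the integral of the Gaussian curvature is invariant under scaling. For the unit disk it equals $2\pi(1-\cos\sqrt K)$ if $K\geq0$, and $2\pi(1-\cosh\sqrt{-K})$ if $K\leq0$. This is strictly increasing on $[-2,2]$.
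\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recover}]
Let $S$ be the density $f$ in case (a), and the scalar curvature in case (b). Put
\[
  F=(S,\Delta S,\ldots,\Delta^{2d}S)\colon M\to\R^{2d+1}.
\]
Rescaling multiplies the coordinates of $F$ by positive constants, so it does not affect whether $F$ is an embedding.

Suppose that $F$ is an embedding. Let $\X'$ be closed, with corresponding map $F'$. The maps $(f,F,dF\,g^{-1}dF^T)$ and $(f',F',dF'g'^{-1}dF'^T)$ have the same law. Their images are the supports of this law, so they are equal. Hence $\Psi=F^{-1}\circ F'$ is a smooth map from $M'$ to $M$, with $f'=f\circ\Psi$ and
\[
  dF\,\bigl(d\Psi\,g'^{-1}d\Psi^T-g^{-1}\bigr)\,dF^T=0 .
\]
Since $dF$ is injective, $\Psi$ is a local isometry, and hence a covering. The volumes agree, so it has one sheet. Thus $\X$ is recoverable.

Being an embedding is an open condition. To see that it is dense, we check that the map from jets of $f$, or of $g$, to the $1$-jet of $F$ is a submersion. Order the components of this $1$-jet as $S,dS,\Delta S,d\Delta S,\ldots$, and use normal coordinates at the point.

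In case (a), adding a multiple of $|x|^{2i}$ to $f$ changes $\Delta^iS$ and no earlier component. Adding a multiple of $x_l|x|^{2i}$ changes $d\Delta^iS$ by a nonzero multiple of $dx_l$, and changes no earlier component. In case (b), the variation $2\phi g$ of the metric changes $S$ by $-2(d-1)\Delta\phi-2S\phi$. So $\phi=|x|^{2i+2}$ and $\phi=x_l|x|^{2i+2}$ have the same effects. In both cases the derivative is onto, by triangularity.

Failure of $dF$ to be injective has codimension $d+2>d$, and the condition $F(x)=F(x')$ has codimension $2d+1>2d$. By the jet and multijet transversality theorems~\cite[Chapter II, \S4]{Golubitsky}, $F$ is an injective immersion for a dense set of positive functions $f$, or of metrics $g$. Dividing $f$ by its integral preserves this property. This proves (a) and (b).

For (c), the support of the local law is the image of the compact frame bundle. So there are frames of $M$ and $M'$ at which all Taylor coefficients agree. By analyticity, normal coordinates give a local isometry that preserves the densities. It extends to an isometry of the universal covers~\cite[Chapter VI, \S6]{Kobayashi}, which preserves the densities by analytic continuation. If $M$ is simply connected, we obtain a Riemannian covering $M\to M'$. It has one sheet because the volumes agree.
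\end{proof}

\end{document}
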